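\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\bX}{\mathbf X}
\newcommand{\bY}{\mathbf Y}
\newcommand{\bs}{\mathbf s}
\newcommand{\bt}{\mathbf t}

\begin{document}
\title{\textbf{The Cost of Reducing Multivariate\\ Independence Testing to Ranks}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Distribution-free tests of independence are commonly extended to random vectors by ranking each marginal sample and testing the permutation that links the two rankings. We bound the power of this reduction for every way of ranking the two samples separately. Suppose the joint law has density $1+f(x)g(y)$ relative to the product of its marginals, with $f$ and $g$ drawn at random from two families of $M$ centered, nearly orthogonal functions bounded by one. Then the permutation from $n$ observations is within total variation distance $3nM^{-c}$ of uniform, for an absolute constant $c>0$. We apply this to dependence of size $\delta\le1/16$ between the first $d$ binary digits of unknown projections of two $p$-dimensional vectors. When $p\ge2$ and $2^d/\delta\ge p^2$, the best rank test needs $(2^d/\delta)^{\Theta(p)}$ observations, although polynomially many suffice for unrestricted tests. For $m$ rank tests merged by a rule that is valid under arbitrary dependence, the same order governs the product $mn$. This order is attained by a new binary expansion test that is affine invariant and exactly distribution-free.
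\end{abstract}

\section{Introduction}

Rank tests of independence, such as that of Hoeffding (1948), have null distributions that do not depend on the marginals. The binary expansion test (BET) of Zhang (2019) adds a uniform guarantee of power, against all alternatives whose first $d$ binary digits are at a given distance from independence. Much recent work extends rank tests to random vectors. Heller and Heller (2016) rank the distances from reference points. Deb and Sen (2023) and Shi et al.\ (2022a,b) use ranks defined by optimal transport (Hallin et al., 2021). The latter tests are consistent and have nontrivial local power, and Deb et al.\ (2021) give lower bounds on the Pitman efficiency of such ranks. These guarantees concern one alternative, or one local family, in a fixed dimension.

Lee et al.\ (2019) ask for more. Their binary expansion randomized ensemble test (BERET) turns the multivariate problem into univariate ones through random projections. Its target is uniform consistency against all laws for which some pair of projections has dependence of size $\delta$ at depth $d$. Their proof treats one alternative at a time, and their test needs a permutation calibration. This raises a basic question. Can any reduction to univariate rank tests, linear or not, be uniformly powerful against these alternatives, and how many observations does it need?

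We show that such a reduction exists, and that its cost is exponential in the dimension. Our main result, Theorem \ref{general}, covers all rules that rank each sample without seeing the other. It shows that $M$ nearly orthogonal patterns on each side cannot be detected with fewer than a constant times $M^c$ observations. This holds even for noiseless relationships, which an unrestricted test detects with $O(\log M)$ observations. For the alternatives of Lee et al., with two vectors of dimension $p\ge2$, $\delta\le1/16$ and $2^d/\delta\ge p^2$, the optimal sample size of a rank test is $(2^d/\delta)^{\Theta(p)}$. An ensemble of $m$ rank tests can reduce the sample size $n$ to a polynomial. However, if its merging rule is valid under arbitrary dependence, then $mn$ remains exponential. We know of no published exponential lower bound that covers all multivariate ranks.

The lower bounds do not apply to tests that calibrate several rankings jointly by permutation, as BERET does. They also do not apply to tests that learn a ranking from part of the paired data, as in Limnios and Cl\'emen\c con (2024). We do not determine the constant in the exponent, and our proof gives a very small value of $c$.

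The closest lower bounds that we know come from learning theory. Nearly orthogonal families defeat statistical query algorithms (Blum et al., 1994), and hence protocols that extract a few bits from one observation at a time (Steinhardt et al., 2016). Those results do not cover ranks, because each rank may depend on the whole sample. We handle this dependence by a random deletion argument, inspired by Karger (1999) and Alweiss et al.\ (2021). Han and Niles-Weed (2024) develop related second moment bounds for mixtures over permutations. Our upper bound adapts the low-crossing partitions of Chazelle and Welzl (1989) and Matou\v sek (1992).

Section \ref{method} gives the framework, the lower bounds and two testing procedures. Section \ref{examples} works through three examples, and Section \ref{conclusion} lists what remains open. All proofs are in the Appendix.

\section{Framework and Proposed Method}\label{method}

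\subsection{The Rank Ensemble Framework}

Let $\{(\bX_i,\bY_i)\}_{i=1}^n$, $n\ge2$, be a random sample in $\mathbb R^p\times\mathbb R^q$. For unit vectors $\bs$ and $\bt$, write $U_d^{\bs}$ and $V_d^{\bt}$ for $F_{\bs^T\bX}(\bs^T\bX)$ and $F_{\bt^T\bY}(\bt^T\bY)$ truncated to $d\ge1$ binary digits. Following Lee et al.\ (2019), let $\mathcal P(d,\delta)$ be the class of laws with a density such that
\[
TV\big(\mathbf P_{(U_d^{\bs},V_d^{\bt})},\mathbf P_{0,d}\big)\ge\delta\quad\text{for some }\bs,\bt,
\]
where $0<\delta\le1/2$ and $\mathbf P_{0,d}$ is uniform on the $2^d\times2^d$ grid. Fix $\alpha,\beta\in(0,1/2)$. A test \emph{succeeds} against a class if it has level $\alpha$ under every product law and power at least $1-\beta$ throughout the class. We write $[n]=\{1,\dots,n\}$. The symbols $c$ and $C$ denote positive absolute constants, and $C_{\alpha,\beta}$ depends only on $\alpha$ and $\beta$. Their values may change between occurrences.

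A \emph{ranking rule} is a measurable, possibly randomized, one-to-one assignment of the ranks $1,\dots,n$ to $n$ sample points. We require only that permuting the points permutes their ranks in the same way, in distribution. The rule may know the marginal laws and the class of alternatives, and it may use unlimited computation.

Apply one rule to each marginal sample, with independent randomization. Let $\bX_{(i)}$ and $\bY_{(i)}$ be the points of rank $i$. The \emph{rank plot} is the permutation $\pi$ for which $\bX_{(i)}$ was observed together with $\bY_{(\pi(i))}$. Shared randomness, such as a random grid or random directions, is treated as fixed. Our lower bounds hold for each of its values.

\begin{lemma}\label{null}
If $\bX$ and $\bY$ are independent, then $\pi$ is uniform and is independent of the lists $(\bX_{(i)})_{i\le n}$ and $(\bY_{(i)})_{i\le n}$.
\end{lemma}

A \emph{rank ensemble} of size $m$ consists of $m$ pairs of rules and a rejection probability $\phi(\pi_1,\dots,\pi_m)$. We require $E\phi\le\alpha$ under every joint law in which each $\pi_l$ is uniform. This includes Bonferroni's correction and every other way of merging $p$-values that is valid under arbitrary dependence (Vovk and Wang, 2020). A \emph{rank test} is an ensemble of size one. The optimal transport tests above are rank tests, as one sees by numbering the points of their grids. So is any univariate rank test applied to projections, depths or other scores fitted separately to the two samples.

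\subsection{Lower Bounds for All Ranks}

Let $\mu$ be a probability measure on any sample space. We call $f_1,\dots,f_M$ an \emph{$M$-family} for $\mu$ if
\[
|f_\theta|\le1,\qquad\int f_\theta\,d\mu=0,\qquad
\sum_{\theta\ne\theta'}\Big|\int f_\theta f_{\theta'}\,d\mu\Big|\le M .
\]

\begin{theorem}\label{general}
Let $(f_\theta)$ and $(g_\eta)$ be $M$-families for $\mu$ and $\nu$, and define
\[
dP_{\theta\eta}(x,y)=\{1+f_\theta(x)g_\eta(y)\}\,d\mu(x)\,d\nu(y).
\]
There is an absolute constant $c>0$ with the following properties.
\begin{enumerate}[\rm(i)]
\item Draw $(\theta,\eta)$ uniformly from $[M]^2$, and then draw $n$ observations from $P_{\theta\eta}$. For every pair of ranking rules, the law of $\pi$ is within total variation distance $3nM^{-c}$ of the uniform law.
\item Every rank ensemble of size $m$ that succeeds against $\{P_{\theta\eta}\}$ satisfies $mn\ge(1-\alpha-\beta)M^c/3$.
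\end{enumerate}
\end{theorem}

The difficulty is that a rule chooses among $n!$ orders, so it can plant a great deal of structure in the sequence $f_\theta(\bX_{(1)}),\dots,f_\theta(\bX_{(n)})$. We bound how much of this structure can lie in each irreducible representation of the symmetric group. The bound is small enough that the structures planted by the two rules almost never line up.

Theorem \ref{general} is sharp up to the exponent for every class of centered sign functions. The \emph{statistical query dimension} of a class $\mathcal F$ is the largest $M$ such that $\mathcal F$ has $M$ members with pairwise inner products at most $1/M$ in absolute value (cf.\ Blum et al., 1994).

\begin{theorem}\label{sq}
Let $\mathcal F$ be a class of $\{-1,1\}$-valued functions with $\mu$-mean zero and finite statistical query dimension $M$. Consider the laws with density $1+f(x)g(y)$ relative to $\mu\otimes\mu$, where $f,g\in\mathcal F$. The least sample size at which a rank test succeeds against them lies between $(1-\alpha-\beta)M^c/3$ and $C_{\alpha,\beta}M^{10}$.
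\end{theorem}

We now return to dependence between projections.

\begin{theorem}\label{lower}
Let $r=\min(p,q)\ge2$ and $\delta\le1/16$. Every rank ensemble of size $m$ that succeeds against $\mathcal P(d,\delta)$ satisfies
\[
mn\ge\frac{1-\alpha-\beta}{3}\Big(1+\frac{4^d+1/\delta}{r}\Big)^{cr}.
\]
This remains true if the class is restricted to smooth densities with standard normal marginals.
\end{theorem}

The bound is exponential in $r$ as soon as $4^d+1/\delta\ge r$.

\subsection{Affine Invariant Testing Procedure}

Uniform consistency against $\mathcal P(d,\delta)$ requires care even in low dimensions. Take $\bX=(Z,Z+\varepsilon W)$, where $(W,Y)$ is a fixed correlated normal pair and $Z$ is an independent normal variable. The direction $(-1,1)$ shows the same dependence for all $\varepsilon>0$. As $\varepsilon\to0$, however, both coordinates have the ranks of $Z$ with probability tending to one. For each $n$, a level $\alpha$ test computed from coordinatewise ranks thus has limiting power at most $\alpha$. This applies to BERET when its normal quantile standardization uses sample ranks.

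We instead construct one ranking whose binary digits approximate every halfspace at once. Let $n\ge16$, $D=\lfloor\frac14\log_2n\rfloor$ and $K=2^D$. Rank $i$ belongs to block $\lceil Ki/n\rceil$, and $n_l$ is the size of block $l$. For sets $G$ and $H$ of sample points, put
\[
c_H(G)=\min(|G\cap H|,|G\setminus H|)/|G| .
\]
Steps 1--3 are applied to each marginal sample separately.

\begin{enumerate}[\hspace{24pt}(P1)]
\item[\textit{Step 1}:] Relabel the points at random, and use the labels to break all ties. Give weight one to each subset $H$ cut out by a closed halfspace. The distance between two points is the fraction of the current weight carried by the sets that separate them.
\item[\textit{Step 2}:] For $l=1,\dots,K$, find the smallest ball that is centered at an unassigned point and contains $n_l$ unassigned points. Assign $n_l$ of these to $G_l$. Multiply the weight of each $H$ by $2^{c_H(G_l)}$.
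\item[\textit{Step 3}:] Give the points of $G_l$ the ranks in block $l$.
\item[\textit{Step 4}:] Compute Pearson's statistic for the $K\times K$ table of blocks. Reject if it exceeds its $1-\alpha$ quantile under a uniform permutation.
\end{enumerate}

When $K$ divides $n$, this statistic is the scaled sum of squared symmetry statistics $\xi_{n,D}$ of Lee et al.\ (2019). The procedure does not use $d$ or $\delta$. In any fixed dimension, the statistic can be computed in time polynomial in $n$.

\begin{theorem}\label{upper}
For all $p,q\ge1$, the procedure is a rank test with three properties.
\begin{enumerate}[\rm(i)]
\item Its statistic has the same law under every product distribution. It is unchanged by invertible affine maps of $\bX$ and of $\bY$.
\item It succeeds against $\mathcal P(d,\delta)$ whenever $n\ge(C_{\alpha,\beta}2^d/\delta)^{4\max(p,q)+4}$.
\item It is consistent against every dependent law on $\mathbb R^p\times\mathbb R^q$.
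\end{enumerate}
\end{theorem}

\subsection{Ensemble Testing Procedure}

The cost can also be paid in the size of the ensemble. Divide the ranks into $k$ blocks as above. Let $T_k(\pi)$ be the total variation distance between the empirical $k\times k$ table of blocks and the product of its margins. Consider all orders that linear projections induce on each sample. Reject if $T_{2^d}(\pi)\ge\delta/2$ for some pair of orders. This scan is analyzed by a standard union bound, and we include it for comparison.

\begin{theorem}\label{scan}
The scan is a rank ensemble of size $m=n^{2(p+q)}$ that succeeds against $\mathcal P(d,\delta)$ when
\[
n=\Big\lceil C_{\alpha,\beta}\,\delta^{-2}\Big\{4^d+(p+q)\log\frac{(p+q)2^d}{\delta}\Big\}\Big\rceil .
\]
\end{theorem}

\begin{corollary}\label{order}
Let $p=q\ge2$, $\delta\le1/16$ and $2^d/\delta\ge p^2$. The least $n$ for which a rank test succeeds against $\mathcal P(d,\delta)$ is $(2^d/\delta)^{\Theta(p)}$. The least value of $mn$ for which a rank ensemble succeeds has the same form. The latter order is attained both with $m=1$ and with $n=(2^d/\delta)^{O(1)}$. The implied constants depend only on $\alpha$ and $\beta$.
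\end{corollary}

\section{Examples}\label{examples}

In these examples $p=q\ge2$ and both marginals are standard normal. The first two use sign-valued families, for which $P_{\theta\eta}$ forces $f_\theta(\bX)=g_\eta(\bY)$. A direct test rejects if two sequences $(f_\theta(\bX_i))_i$ and $(g_\eta(\bY_i))_i$ coincide and have between $n/4$ and $3n/4$ plus signs. Its level is at most $M^22^{-n/2}$ under every product law, and its power is at least $1-2e^{-n/8}$. It therefore needs $O(\log M)$ observations.

\subsection{Noise Variables}

Let $f_\theta(x)=\operatorname{sign}(x_\theta)$ and $g_\eta(y)=\operatorname{sign}(y_\eta)$. One unknown coordinate of $\bX$ always agrees in sign with one unknown coordinate of $\bY$, and all other coordinates are noise. Here $O(\log p)$ observations suffice. Every rank test needs at least a constant times $p^c$.

\subsection{A Single Cross Interaction}

Let each family consist of the $2^p-1$ nonempty products of coordinate signs. One unknown cross interaction of first binary digits is then identically one. Here $O(p)$ observations suffice. For every successful rank ensemble, $mn$ is at least a constant times $2^{cp}$.

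\subsection{Sine Dependence}

The laws used for Theorem \ref{lower} have density
\begin{equation}\label{sine}
1+\sin(\omega\bs^Tx)\sin(\omega\bt^Ty)
\end{equation}
relative to the standard normal law. Take $\delta=1/16$ and $d=\lceil\log_4p\rceil$, so that $\omega$ is of order $\sqrt p$. The dependence is visible in one table with $O(p)$ cells, and the scan finds it with $O(p\log p)$ observations. A rank test needs at least a constant times $2^{cp}$.

\section{Conclusion}\label{conclusion}

A multivariate binary expansion test can be affine invariant, exactly distribution-free and uniformly consistent against dependence between projections. In the range of Corollary \ref{order}, however, no rank test achieves this with a subexponential sample size. To keep both $n$ and $m$ polynomial, one must leave the class of rank ensembles, for example by using the pairing of the observations to choose the rankings.

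Three questions remain. The best exponent in Theorem \ref{general} is unknown. Our bounds for $\mathcal P(d,\delta)$ do not match when $p$ and $q$ are very unequal, and Theorem \ref{lower} says nothing about scalar $Y$. They also do not match when the dimension grows with $d$ and $\delta$ fixed.

\section*{Appendix: Proofs}
\setcounter{subsection}{0}
\renewcommand{\thesubsection}{A.\arabic{subsection}}

\subsection{Proof of Lemma \ref{null}}

Let $R$ be the vector of ranks of the first sample. Permuting that sample by a fixed $\sigma$ preserves its law. In distribution, it also leaves the ranked list unchanged and replaces $R$ by $R\circ\sigma$. Hence $R$ is uniform and independent of the list. The same holds for the ranks $R'$ of the second sample. The samples are independent and $\pi=R'\circ R^{-1}$. \qed

\subsection{Proof of Theorem \ref{general}}

We may assume that all $f_\theta$ and $g_\eta$ take the values $\pm1$. Otherwise, append to each $x$ conditionally independent signs with means $f_1(x),\dots,f_M(x)$, and treat $y$ likewise. These signs form $M$-families, because means and off-diagonal inner products are unchanged. The alternatives built from them give $(\bX,\bY)$ its original law, and the ranking rules can ignore them.

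Define $L$ by $M=n^{20L}$, and put
\[
N=M^{1/10000},\qquad\tau=M^{-1/5},\qquad\rho=n^{-1/24}.
\]
Until the last step we assume $L\ge L_0$, where $L_0$ is a sufficiently large absolute constant. In particular, $N$ is large and $n\le N^{1/20}$.

We work under $\mu\otimes\nu$, with $\theta$ and $\eta$ uniform and independent of everything else. Let
\[
z=\big(f_\theta(\bX_{(i)})\big)_{i\le n},\qquad
\Lambda(u)=E\prod_{i=1}^n(1+u_iz_i),\quad u\in[-1,1]^n .
\]
The nonrandom function $\Lambda$ is multilinear and nonnegative, and $\Lambda(0)=1$. On $\{-1,1\}^n$ it is the density of $z$ relative to the uniform law. Norms and inner products of functions on the cube refer to the uniform law, and $z^S=\prod_{i\in S}z_i$. We write $E_\theta$ for the average over $\theta$ alone. For any numbers $|c_\theta|\le1$,
\begin{equation}\label{bessel}
\int(E_\theta c_\theta f_\theta)^2\,d\mu\le2/M .
\end{equation}

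The first lemma controls all orders of the sample at once. Let $\psi:[-1,1]^n\to[0,1]$ be continuous and concave in each coordinate separately. For an order $x_1,\dots,x_n$ of the first sample, put
\[
\Psi(u)=E_\theta\,\psi\big(u_1f_\theta(x_1),\dots,u_nf_\theta(x_n)\big),\qquad u\in[0,1]^n .
\]
Fix $0<a\le a'\le1$. A \emph{pass} over $A\subseteq[n]$ starts at $u=a1_A$ and visits the positions in $A$ in increasing order. At position $i$ it either \emph{deletes}, setting $u_i=0$, or \emph{promotes}, setting $u_i=a'$. A deletion is \emph{costly} if it lowers $\Psi$ by more than $\tau$.

\begin{lemma}\label{pass}
Fix $\psi$, $a$ and $a'$. With probability at least $1-\tau$, for every order of the sample and every $A$, each pass over $A$ has at most $|A|/L$ costly deletions.
\end{lemma}

\noindent\textit{Proof.}
Fix a set $A$ of size $\ell\ge1$ and the distinct sample indices placed at its positions. Fix also the choice at each step, and a set $B$ of more than $\ell/L$ deleted positions. There are at most $(3n^2)^\ell$ such configurations. In each of them the points $x_i$, $i\in A$, are independent with law $\mu$.

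Let $i\in B$. Let $c_\theta$ be the right derivative of $\psi$ in coordinate $i$, evaluated at its argument just after this deletion. Concavity and $0\le\psi\le1$ give $|c_\theta|\le1$. Concavity also shows that the deletion lowers $\Psi$ by at most $aE_\theta c_\theta f_\theta(x_i)$. Apart from $x_i$, this step involves only promoted points and points in later positions, and these determine the $c_\theta$. Given them, \eqref{bessel} shows that the deletion is costly with probability at most $2/(M\tau^2)\le M^{-1/2}$.

Reveal the promoted points first, and then the deleted points in decreasing order of position. It follows that all deletions in $B$ are costly with probability at most
\[
M^{-|B|/2}\le M^{-1/4}M^{-\ell/(4L)}=M^{-1/4}n^{-5\ell}.
\]
The sum over all configurations is at most $M^{-1/4}\sum_{\ell\ge1}(3/8)^\ell\le\tau$. \qed

\begin{lemma}\label{poly}
Suppose $\rho\le1/2$. If $P$ is a homogeneous multilinear polynomial of degree $j\le\log N$, then
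$\Pr\big(\rho^j|P(z)|>2N^3\|P\|\big)\le1/N$.
\end{lemma}

\noindent\textit{Proof.}
Assume $\|P\|=1$. Let $\psi(u)=\Pr(|P(y)|>N^3)$, where $y$ has independent sign coordinates with mean vector $u$. Then $\psi$ is multilinear and $\psi(0)\le N^{-6}$.

Put $T=\lfloor L\log n/96\rfloor=\lfloor\log M/1920\rfloor$ and $a_l=\rho(1+4/L)^l$, so that $a_T\le1$. Outside an event of probability $T\tau$, Lemma \ref{pass} holds for all pairs $(a_l,a_{l+1})$ with $l<T$. Fix such a sample and any order. Run $T$ random passes, the first over $[n]$ and each later one over the positions just promoted. At each step, delete if the deletion is not costly. Otherwise promote with probability $L/(L+4)$ and delete with probability $4/(L+4)$.

By multilinearity, each random step preserves $\Psi$ in expectation. The other steps lower it by at most $n\tau$ in total. In a pass over $A$, the expected number of promotions is $L/4$ times the expected number of costly deletions, hence at most $|A|/4$. So some position survives all passes with probability at most $n4^{-T}\le4nN^{-7}$. We conclude that
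\[
E\psi(\rho z)\le\psi(0)+4nN^{-7}+(n+T)\tau\le2N^{-6}.
\]

Now fix $z$ with $\rho^j|P(z)|>2N^3$, and let $y$ have mean $\rho z$. Since $EP(y)=\rho^jP(z)$, we have $EP(y)^2>4N^6$. For independent signs taking each value with probability at least $1/4$, a polynomial of degree $j$ satisfies $EP(y)^4\le36^j\{EP(y)^2\}^2$ (O'Donnell, 2014, Theorem 10.21). The Paley--Zygmund inequality then gives $\psi(\rho z)\ge\frac9{16}36^{-j}\ge N^{-4}$. Such $z$ therefore have total probability at most $2N^{-2}$. \qed

\begin{lemma}\label{density}
If $a\in[1/n,1]$ is a power of $1/2$, then
$\Pr\big\{\Lambda(az)>N^2\exp(128a^2n/L)\big\}\le6/N$.
\end{lemma}

\noindent\textit{Proof.}
Define $\gamma\in(0,1]$ by $1/\gamma=1+128a^2n/(2L\log N)$. Let $\psi=h(\Lambda^\gamma)$, where $h(x)=x/(x+N^2)$. This function is concave in each coordinate. We use two further properties.

First, setting one coordinate to zero divides $\psi$ by at most $2^\gamma$. Indeed, $\Lambda$ is affine and nonnegative in that coordinate, so it is at most halved, and $h(\lambda x)\le\lambda h(x)$ for $\lambda\ge1$.

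Second, suppose a coordinate has absolute value $b\le1/16$. Set it to zero or double it, according to a fair coin. Then $\Lambda$ is multiplied by $1\pm\epsilon$, where $|\epsilon|\le b/(1-b)\le2b$. The function $v\mapsto\log h(e^v)$ has first derivative in $[0,1]$ and second derivative in $[-1/4,0]$. Unless $\Lambda=0$, the expected change in $\log\psi$ is thus at least
\[
\tfrac12\gamma\log(1-\epsilon^2)-\tfrac18\gamma^2(2\epsilon)^2\ge-6\gamma b^2 .
\]
In all cases, the expected new value of $\psi$ is at least $e^{-6\gamma b^2}$ times the old one.

Outside an event of probability $n\tau$, Lemma \ref{pass} holds for all pairs $(b,\min(2b,1))$ with $b\in[a,1]$ a power of $1/2$. We claim that then, for all such $b$, all orders and all $A$,
\begin{equation}\label{induct}
\Psi(b1_A)\le\{\psi(0)+|A|\tau\}\exp(64\gamma b^2|A|/L).
\end{equation}
If $b\ge1/8$, delete every position. The costly deletions lose a factor of at most $2^{\gamma|A|/L}$ in total, and each other deletion loses at most $\tau$. This proves \eqref{induct}.

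For $b\le1/16$, assume \eqref{induct} at $2b$. Run a pass that deletes when this is not costly, and otherwise tosses a fair coin. Let $Q$ be the number of tosses and $A'$ the promoted set, so that $|A'|\le Q$. Applying the second property at each toss, and using $L\ge256$, we obtain
\[
\Psi(b1_A)\le E\Big[e^{6\gamma b^2Q}\big\{\Psi(2b1_{A'})+|A\setminus A'|\tau\big\}\Big]
\le\{\psi(0)+|A|\tau\}\,Ee^{7\gamma b^2Q}.
\]
No coin is tossed after $\lfloor|A|/L\rfloor$ costly deletions, since one outcome would contradict Lemma \ref{pass}. So $Q$ is at most the waiting time for that many tails. With $\lambda=7\gamma b^2\le7/256$,
\[
Ee^{\lambda Q}\le\Big(\frac{e^\lambda}{2-e^\lambda}\Big)^{|A|/L}\le e^{3\lambda|A|/L}.
\]
This completes the induction.

We have $\psi(0)\le N^{-2}$, $n\tau\le N^{-2}$ and $64\gamma a^2n/L\le\log N$. Hence $E\psi(az)\le3/N$. Finally, $\psi\ge1/2$ wherever $\Lambda\ge N^{2/\gamma}=N^2\exp(128a^2n/L)$. \qed

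\medskip
We next recall the action of the symmetric group on the cube (Diaconis, 1988; Filmus, 2016). For $0\le j\le n/2$, let $\mathcal V_j$ be the span of the polynomials $\prod_{l=1}^j(v_{i_{2l-1}}-v_{i_{2l}})$ with distinct indices. These spaces are absolutely irreducible and pairwise inequivalent. With $B_j=\binom nj$, their dimensions satisfy $\dim\mathcal V_j=B_j-B_{j-1}\ge B_j/n$ for $j\ge1$. Slice $k$ is the set of sign vectors with $k$ plus signs, and $1_k$ is its indicator. The functions on this slice are the orthogonal sum of the restrictions of $\mathcal V_j$, $j\le\min(k,n-k)$. The other $\mathcal V_j$ vanish on it.

Let $\mathcal H_j$ be the space of functions that agree on each slice with a member of $\mathcal V_j$. Let $\Pi_j$ be the orthogonal projection onto $\mathcal H_j$. It commutes with multiplication by $1_k$. For $j\le\min(k,n-k)$, Schur's lemma and evaluation on one spanning polynomial give
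\[
\|1_kP\|^2=b_{jk}\|P\|^2\quad(P\in\mathcal V_j),\qquad b_{jk}=2^{2j-n}\binom{n-2j}{k-j}.
\]
Call slice $k$ \emph{typical} if $b_{0k}\ge1/N$. For typical slices,
\begin{equation}\label{slice}
b_{jk}\ge N^{-6}10^{-j}.
\end{equation}
Indeed, if $n/4\le k\le3n/4$, then $b_{jk}/b_{0k}=4^j(k)_j(n-k)_j/(n)_{2j}\ge10^{-j}$, since falling factorials satisfy $(k)_j\ge(k/e)^j$. For other $k$ we have $1/N\le b_{0k}\le e^{-n/8}$, and so $b_{jk}\ge2^{-n}\ge N^{-6}$.

Ranking does not change the number of plus signs in $z$. That number is therefore Binomial$(n,1/2)$, which means that $\Pi_0\Lambda=1$.

\begin{lemma}\label{spectrum}
There is a function $\chi:\{-1,1\}^n\to[0,1]$ with $E\chi(z)\ge1-N^{-4/5}$ and
\[
\|\Pi_j(\chi\Lambda)\|^2\le N^{-1/2}B_j^{1/2}\qquad(1\le j\le n/2).
\]
\end{lemma}

\noindent\textit{Proof.}
Let $G$ consist of the vectors $v$ in typical slices for which $\Lambda(av)\le N^2\exp(128a^2n/L)$ for every $a$ in Lemma \ref{density}. Then $\Pr(z\notin G)\le(7n+1)/N$. Let $\Omega$ be the compact convex set of functions $0\le\chi\le1_G$ with $E\chi(z)\ge1-N^{-4/5}$. Note that $\langle\chi\Lambda,F\rangle=E\{\chi(z)F(z)\}$. We divide the values of $j$ into four cases. The first three hold for every $\chi\in\Omega$, and the fourth determines our choice.

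\smallskip
\textit{Case 1: $B_j\le M^{1/20}$.}
For a fixed set $I$ of sample indices, let
\[
W_I=E_\theta\Big\{1_k\big(f_\theta(\bX_1),\dots,f_\theta(\bX_n)\big)\prod_{i\in I}f_\theta(\bX_i)\Big\}.
\]
For each $\theta$, the sign vector here is uniform. For $\theta\ne\theta'$, the two sign vectors are within total variation distance $\frac n2|\int f_\theta f_{\theta'}d\mu|$ of independence. Hence $\operatorname{Var}W_I\le2n/M$. The ranking selects one set $I$ to occupy the positions $S$. Bounding the largest squared deviation by the sum over all $I$ of that size gives
\[
\big|E\{1_k(z)z^S\}-\langle1_k,v^S\rangle\big|\le\Big\{\frac{2n}M\binom n{|S|}\Big\}^{1/2}.
\]

Let $F=\sum_k1_kP_k\in\mathcal H_j$ have norm one and be supported on typical slices. By \eqref{slice} and $B_j\ge2^j$, we have $\|P_k\|^2\le N^6B_j^4$. So the absolute coefficients of $P_k$, and those of $P_k^2$, sum to at most $N^6B_j^5$. Each set $S$ that occurs is a $j$-set or a symmetric difference of two $j$-sets, so $\binom n{|S|}\le B_j^2$. Under the uniform law, $F$ has mean zero and second moment one. Therefore
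\[
|EF(z)|,\ |EF(z)^2-1|\le(n+1)N^6B_j^6(2n/M)^{1/2}\le1/N .
\]
The Cauchy--Schwarz inequality gives $E\{\chi(z)F(z)\}\le1/N+(2N^{-4/5})^{1/2}\le N^{-1/4}$. Taking the supremum over $F$ proves this case.

In the remaining cases $B_j>M^{1/20}$, so that $B_j^{1/4}>N^{125}$.

\smallskip
\textit{Case 2: $j>n/L$.}
By concavity of $x\log(n/x)$, we have $B_j\ge(n/j)^j\ge L^{n/L}$. The definition of $G$ with $a=1$ gives
\[
\|\Pi_j(\chi\Lambda)\|^2\le E\{1_G(z)\Lambda(z)\}\le N^2e^{128n/L}\le N^2B_j^{1/4}.
\]

\smallskip
\textit{Case 3: $\log N<j\le n/L$.}
Choose a power $a$ of $1/2$ with $\frac12(Lj/n)^{1/2}<a\le(Lj/n)^{1/2}$. Put $\chi_k=1_k\chi$, and let $z'$ be an independent copy of $z$. Then
\[
\sum_Sa^{|S|}\big[E\{\chi_k(z)z^S\}\big]^2
=E\Big\{\chi_k(z)\chi_k(z')\prod_i(1+az_iz_i')\Big\}
\le E\{1_G(z)\Lambda(az)\}\le N^2e^{128j}.
\]
Also, $\|\Pi_j(\chi_k\Lambda)\|^2\le b_{jk}^{-1}\sum_{|S|=j}[E\{\chi_k(z)z^S\}]^2$ whenever the left side is nonzero. Summing over the typical slices gives
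\[
\|\Pi_j(\chi\Lambda)\|^2\le N^9\big(20e^{128}L^{-1/2}\big)^j(n/j)^{j/2}
\le N^9e^{-10j}B_j^{1/2}\le N^{-1}B_j^{1/2}.
\]

\smallskip
\textit{Case 4: $j\le\min(\log N,n/L)$.}
Let $J$ be the set of such $j\ge1$. If $J$ is empty, take $\chi=1_G$. Otherwise $n\ge L$, so $\rho\le1/2$. Consider any
\[
F=\sum_{j\in J}\rho^jF_j,\qquad F_j\in\mathcal H_j,\quad\sum_{j\in J}\|F_j\|^2\le1 .
\]
On a typical slice $k$, $F_j$ equals some $P_{jk}\in\mathcal V_j$ with $\|P_{jk}\|\le N^310^{j/2}\le N^{9/2}$. Remove from $G$ the sets $\{\rho^j|P_{jk}|>2N^3\|P_{jk}\|\}$. There are at most $n^2$ of them, and each has probability at most $1/N$ by Lemma \ref{poly}. The indicator of what remains lies in $\Omega$, and $F\le N^8$ there.

Thus $\min_{\chi\in\Omega}\langle\chi\Lambda,F\rangle\le N^8$ for every such $F$. By the minimax theorem, one $\chi\in\Omega$ works for all $F$. For this $\chi$,
\[
\|\Pi_j(\chi\Lambda)\|^2\le N^{16}\rho^{-2j}=N^{16}n^{j/12}\qquad(j\in J).
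\]
Finally, $j^2\le(n/L)\log N\le n^{4/3}$, so $B_j\ge(n/j)^j\ge n^{j/3}$. The last display is therefore at most $N^{16}B_j^{1/4}$. \qed

\medskip
We can now finish the proof of Theorem \ref{general}.

\begin{enumerate}[\rm(i)]
\item Define $w$, $\Lambda'$ and $\chi'$ for the second sample as $z$, $\Lambda$ and $\chi$ were defined for the first. Write $(\pi F)(v)=F(v_{\pi(1)},\dots,v_{\pi(n)})$. By Lemma \ref{null}, the density of the rank plot under the mixture, relative to the uniform law, is
\[
\mathcal L(\pi)=E\prod_{i=1}^n(1+z_iw_{\pi(i)})=\langle\pi\Lambda,\Lambda'\rangle .
\]
It is at least $\mathcal L_0(\pi)=\langle\pi(\chi\Lambda),\chi'\Lambda'\rangle$. Let $\pi$ be uniform. The functions $\Pi_0(\chi\Lambda)$ and $\Pi_0(\chi'\Lambda')$ take values in $[0,1]$, so
\[
1\ge E\mathcal L_0=\langle\Pi_0(\chi\Lambda),\Pi_0(\chi'\Lambda')\rangle\ge1-2N^{-4/5}.
\]

The space $\mathcal H_j$ is an orthogonal sum of copies of $\mathcal V_j$. Represent $F,F'\in\mathcal H_j$ by matrices $\mathsf F,\mathsf F'$ with one column for each copy. If $\varrho_j$ is the representation on $\mathcal V_j$, then $\langle\pi F,F'\rangle=\operatorname{tr}\{\varrho_j(\pi)\mathsf F\mathsf F'^T\}$. By Schur orthogonality, these variables are centered for $j\ge1$ and uncorrelated for different $j$. Their second moments equal $\|\mathsf F\mathsf F'^T\|_{\rm HS}^2/\dim\mathcal V_j$, which is at most $\|F\|^2\|F'\|^2/\dim\mathcal V_j$. Lemma \ref{spectrum} now gives
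\[
\operatorname{Var}\mathcal L_0\le\sum_{1\le j\le n/2}\frac{N^{-1}B_j}{B_j/n}\le N^{-4/5}.
\]
The total variation distance is therefore
\[
E(1-\mathcal L)_+\le1-E\mathcal L_0+(\operatorname{Var}\mathcal L_0)^{1/2}\le3M^{-1/25000}.
\]
This treats $L\ge L_0$. If $L<L_0$, then $nM^{-1/(20L_0)}>1$. So (i) holds in all cases with $c=\min\{1/25000,1/(20L_0)\}$.

\item Under the mixture, use a maximal coupling to replace each $\pi_l$ by a uniform permutation. The probability that any of them changes is at most $3mnM^{-c}$. The average power is thus at most $\alpha+3mnM^{-c}$, while success requires at least $1-\beta$. \qed
\end{enumerate}

\subsection{Proof of Theorem \ref{sq}}

The next lemma is also used for Theorems \ref{upper} and \ref{scan}. Give each observation two labels in $[k]$, one for each margin. Let $\widehat T$ be the total variation distance between the empirical table of labels and the product of its margins. Changing one label changes $\widehat T$ by at most $2/n$.

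\begin{lemma}\label{table}
Suppose the label pairs are i.i.d., and their law is at total variation distance at least $\delta$ from the product of its margins.
\begin{enumerate}[\rm(i)]
\item $\Pr(\widehat T<3\delta/4)\le256/(n\delta^2)$.
\item If each label is uniform on $[k]$ and each sample is ranked in nondecreasing order of its labels, then $\Pr\{|T_k(\pi)-\widehat T|>\delta/4\}\le32k/(\delta\sqrt n)$.
\item For a uniform permutation $\pi$, $\Pr\{T_k(\pi)\ge\delta/2\}\le2^{k^2}e^{-n\delta^2/32}$.
\end{enumerate}
\end{lemma}

\noindent\textit{Proof.}
(i) Convexity gives $E\widehat T\ge(1-1/n)\delta$, and bounded differences give $\operatorname{Var}\widehat T\le4/n$. Apply Chebyshev's inequality if $n\ge8$. Otherwise the bound is trivial.

(ii) In one sample, let $N_l$ count the labels that are at most $l$. At most $\sum_{l<k}|N_l-\lfloor ln/k\rfloor|$ points have a label different from their block. This sum has mean at most $2k\sqrt n$. Apply Markov's inequality.

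(iii) Fix a set of cells. Its empirical mass has mean equal to its mass under the product of the margins, and a transposition changes it by at most $2/n$. Apply Azuma's inequality and a union bound over the $2^{k^2}$ sets. \qed

\medskip
The lower bound in Theorem \ref{sq} follows from Theorem \ref{general}(ii). For the upper bound, take a maximal subset $f_1,\dots,f_{M'}$ of $\mathcal F$ with pairwise inner products at most $1/(M+1)$ in absolute value. Then $M'\le M$. Every member of $\mathcal F$ has absolute inner product greater than $1/(M+1)$ with some $f_\theta$.

Label each point $x$ of either sample by $(\theta,f_\theta(x))$, using a fresh uniform $\theta\in[M']$. Rank by label and break ties at random. The labels are uniform on $k=2M'$ values. Under the density $1+f(x)g(y)$, their distance from independence is
\[
\frac1{2M'^2}\sum_{\theta,\eta}\Big|\int ff_\theta\,d\mu\int gf_\eta\,d\mu\Big|\ge\frac1{8M^4}=:\delta .
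\]
Reject when $T_k(\pi)\ge\delta/2$. By Lemma \ref{table}, this test succeeds once $n\ge C_{\alpha,\beta}k^2/\delta^2$. \qed

\subsection{Proof of Theorem \ref{lower}}

Put $k=2^d$ and $\omega=\max\{k/64,(8\delta)^{-1/2}\}$, so that $\omega^2\ge2$. We first check that the laws \eqref{sine} lie in $\mathcal P(d,\delta)$. Let $Z$ be standard normal, and let $I_1,\dots,I_k$ be its quantile intervals. The distance at depth $d$ is $H^2/2$, where
\[
H=\sum_l\big|E\{\sin(\omega Z)1(Z\in I_l)\}\big| .
\]

The function $F(\omega)=E\{\operatorname{sign}(Z)\sin(\omega Z)\}$ satisfies $F'=(2/\pi)^{1/2}-\omega F$ and $F(0)=0$. Hence
\[
H\ge F(\omega)=(2/\pi)^{1/2}\int_0^\omega e^{(u^2-\omega^2)/2}du
\ge(2/\pi)^{1/2}\,\frac{1-e^{-\omega^2}}{\omega}\ge\frac1{2\omega}.
\]
This gives $H^2/2\ge\delta$ when $\omega=(8\delta)^{-1/2}$.

Otherwise $\omega=k/64$ and $k\ge128$. Term $l$ of $H$ is at least $E\{|\sin\omega Z|1(Z\in I_l)\}-\omega|I_l|/k$, since this expression is nonpositive if the sine changes sign on $I_l$. Sum over the intervals contained in $[-2,2]$, and use $E|\sin\omega Z|\ge(1-e^{-2\omega^2})/2>0.49$. We obtain
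\[
H\ge0.49-\Pr(|Z|>2)-2/k-4\omega/k>0.36,
\]
so $H^2/2>1/16\ge\delta$.

It remains to find a large family among the centered functions $f_{\bs}(x)=\sin(\omega\bs^Tx)$. We use only the first $r$ coordinates of each vector. Under the normal law,
\[
\int f_{\bs}f_{\bs'}\,d\mu=\tfrac12\big\{e^{-\omega^2(1-\bs^T\bs')}-e^{-\omega^2(1+\bs^T\bs')}\big\}.
\]
Let $\bs,\bs'$ be independent and uniform on the unit sphere of $\mathbb R^r$. Then $B=(1-\bs^T\bs')/2$ has the Beta$(\frac{r-1}2,\frac{r-1}2)$ law. If $S$ is an independent Gamma$(r-1)$ variable, then $BS$ is Gamma$(\frac{r-1}2)$. By symmetry and Jensen's inequality,
\[
E\Big|\int f_{\bs}f_{\bs'}\,d\mu\Big|\le Ee^{-2\omega^2B}\le Ee^{-2\omega^2BS/(r-1)}
=\Big(1+\frac{2\omega^2}{r-1}\Big)^{-(r-1)/2}=:\frac1{M_0}.
\]
Draw $M=\lceil M_0\rceil$ independent directions. The expected off-diagonal sum is at most $M(M-1)/M_0\le M$, so some draw gives an $M$-family. We have $2\omega^2\ge(4^d+1/\delta)/4096$ and $\log(1+x/4096)\ge\log(1+x)/4096$. Theorem \ref{general}(ii) now gives the result. \qed

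\subsection{Proof of Theorem \ref{upper}}

The random relabeling makes Steps 1--3 a ranking rule. Given the labels, the rule uses only the subsets cut out by halfspaces, and invertible affine maps preserve these. Together with Lemma \ref{null}, this proves (i).

Let $\kappa=\max(p,q)+1$. We use the packing bound of Haussler (1995). Suppose a family of sets has VC dimension at most $\kappa$, and all its pairwise symmetric differences have probability greater than $\epsilon\in(0,1)$. Then it has at most $e(\kappa+1)(2e/\epsilon)^\kappa$ members.

Identify each sample point with the collection of halfspaces that contain it. These collections form a family of VC dimension at most $\kappa$. When $j$ blocks remain, at least $j\lfloor n/K\rfloor$ points are unassigned. Put $\epsilon_j=22j^{-1/\kappa}$. If $\epsilon_j<1$, a maximal packing covers these points by at most $j/2$ balls of radius $\epsilon_j$. One ball then holds at least $2\lfloor n/K\rfloor\ge\lceil n/K\rceil$ of them. So the ball in Step 2 has radius at most $\epsilon_j$, which is trivially true also when $\epsilon_j\ge1$.

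The number $c_H(G_l)$ is at most the fraction of $G_l$ that $H$ separates from the center. Its weighted average over $H$ is thus at most $\epsilon_j$. Since $2^x\le1+x$ on $[0,1]$, the total weight grows by a factor of at most $1+\epsilon_j$. Initially it is at most $(n+1)^\kappa$, by Sauer's lemma. Comparing the final weight of one set $H$ with the final total gives
\[
\sum_lc_H(G_l)\le\kappa\log_2(n+1)+64K^{1-1/\kappa}.
\]

Replace the indicator of $H$ by its majority value in each block. Since $n+1\le(2K)^4$, the fraction of points that change is at most $8\kappa\log_2(2K)/K+128K^{-1/\kappa}$. If $K\ge2^\kappa$, this is at most $CK^{-1/\kappa}$. If $K<2^\kappa$, every fraction is at most $2K^{-1/\kappa}$. In both cases the fraction is at most $Cn^{-1/(4\kappa)}$, for every sample and every halfspace.

Now take a law in $\mathcal P(d,\delta)$, and label the observations by $U_d^{\bs}$ and $V_d^{\bt}$ for a pair of directions at distance at least $\delta$. Each label counts the memberships in $2^d-1$ halfspaces. Replacing these indicators by their block majorities makes the labels functions of the blocks. Merging blocks cannot increase total variation, so
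\[
T_K(\pi)\ge\widehat T-C2^dn^{-1/(4\kappa)}.
\]
For $n$ as in (ii), Lemma \ref{table}(i) gives $T_K(\pi)\ge\delta/2$ with probability at least $1-\beta$. On this event, the Cauchy--Schwarz inequality shows that Pearson's statistic is at least $4nT_K(\pi)^2\ge n\delta^2$. Its null mean is $n(K-1)^2/(n-1)\le\sqrt n$. By Markov's inequality, the critical value is at most $\sqrt n/\alpha<n\delta^2$. This proves (ii).

For any dependent law, the Cram\'er--Wold theorem gives two closed halfspaces whose indicators at $\bX$ and $\bY$ are dependent. Use these indicators as labels. The same argument shows that the power tends to one, which proves (iii). \qed

\subsection{Proof of Theorem \ref{scan} and Corollary \ref{order}}

The hyperplanes orthogonal to differences of distinct sample points divide $\mathbb R^p$ into at most $n^{2p}$ open cells. Each cell determines an order. Relabel the sample at random, break ties between equal points by label, and list these orders lexicographically. Pad the list to length $n^{2p}$ by repetition. Each entry is then a ranking rule. Doing the same in $\mathbb R^q$ gives $m=n^{2(p+q)}$ pairs.

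Whenever all the plots are marginally uniform, Lemma \ref{table}(iii) bounds the rejection probability by $n^{2(p+q)}2^{4^d}e^{-n\delta^2/32}$. This is at most $\alpha$ for the stated $n$. Under a law in $\mathcal P(d,\delta)$, the relevant projections have no ties almost surely, so their orders are in the lists. Parts (i) and (ii) of Lemma \ref{table} give power at least $1-\beta$. This proves Theorem \ref{scan}.

For the corollary, note that $4^d+1/\delta\ge(2^d/\delta)^{2/3}$. The assumption $2^d/\delta\ge p^2$ thus gives $(4^d+1/\delta)/p\ge(2^d/\delta)^{1/6}$. Theorem \ref{lower} yields the lower bound, and its leading constant can be absorbed into the exponent because $mn\ge2$. Theorems \ref{upper} and \ref{scan} yield the two upper bounds. \qed

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}\small
\item Alweiss, R., S. Lovett, K. Wu, and J. Zhang (2021). Improved bounds for the sunflower lemma. \emph{Ann. of Math.} 194.
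\item Blum, A., M. Furst, J. Jackson, M. Kearns, Y. Mansour, and S. Rudich (1994). Weakly learning DNF and characterizing statistical query learning using Fourier analysis. \emph{Proc. STOC}.
\item Chazelle, B. and E. Welzl (1989). Quasi-optimal range searching in spaces of finite VC-dimension. \emph{Discrete Comput. Geom.} 4.
\item Deb, N., B. B. Bhattacharya, and B. Sen (2021). Pitman efficiency lower bounds for multivariate distribution-free tests based on optimal transport. arXiv:2104.01986.
\item Deb, N. and B. Sen (2023). Multivariate rank-based distribution-free nonparametric testing using measure transportation. \emph{J. Amer. Statist. Assoc.} 118.
\item Diaconis, P. (1988). \emph{Group Representations in Probability and Statistics}. IMS.
\item Filmus, Y. (2016). An orthogonal basis for functions over a slice of the Boolean hypercube. \emph{Electron. J. Combin.} 23.
\item Hallin, M., E. del Barrio, J. Cuesta-Albertos, and C. Matr\'an (2021). Distribution and quantile functions, ranks and signs in dimension $d$: A measure transportation approach. \emph{Ann. Statist.} 49.
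\item Han, Y. and J. Niles-Weed (2024). Approximate independence of permutation mixtures. arXiv:2408.09341.
\item Haussler, D. (1995). Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik--Chervonenkis dimension. \emph{J. Combin. Theory Ser. A} 69.
\item Heller, R. and Y. Heller (2016). Multivariate tests of association based on univariate tests. \emph{Adv. Neural Inf. Process. Syst.} 29.
\item Hoeffding, W. (1948). A non-parametric test of independence. \emph{Ann. Math. Statist.} 19.
\item Karger, D. R. (1999). Random sampling in cut, flow, and network design problems. \emph{Math. Oper. Res.} 24.
\item Lee, D., K. Zhang, and M. R. Kosorok (2019). The binary expansion randomized ensemble test. arXiv:1912.03662.
\item Limnios, M. and S. Cl\'emen\c con (2024). On ranking-based tests of independence. arXiv:2403.07464.
\item Matou\v sek, J. (1992). Efficient partition trees. \emph{Discrete Comput. Geom.} 8.
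\item O'Donnell, R. (2014). \emph{Analysis of Boolean Functions}. Cambridge University Press.
\item Shi, H., M. Drton, and F. Han (2022a). Distribution-free consistent independence tests via center-outward ranks and signs. \emph{J. Amer. Statist. Assoc.} 117.
\item Shi, H., M. Hallin, M. Drton, and F. Han (2022b). On universally consistent and fully distribution-free rank tests of vector independence. \emph{Ann. Statist.} 50.
\item Steinhardt, J., G. Valiant, and S. Wager (2016). Memory, communication, and statistical queries. \emph{Proc. COLT}.
\item Vovk, V. and R. Wang (2020). Combining $p$-values via averaging. \emph{Biometrika} 107.
\item Zhang, K. (2019). BET on independence. \emph{J. Amer. Statist. Assoc.} 114.
\end{list}

\end{document}
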